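# Tight Size Bounds for the Filtering Graphs of Approximated Knapsack Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellmann achieves $\epsilon$-GAC for Knapsack Constraints by shortest-path computations in a layered graph that contains every improving solution. When all items are large, this graph has $O(n/\epsilon^2)$ arcs, and $O(n/\epsilon^3)$ arcs for Bounded Knapsack Constraints. We determine how small such a graph can be if it may use any fixed variable order and any set of states. For large items, small $\epsilon$ and $n\ge1/\epsilon$, the worst-case optimum is $\Theta(n/\epsilon^{3/2})$ for Knapsack Constraints. For Bounded Knapsack Constraints it is $\Theta(n/\epsilon^{5/2})$ if the graph is deterministic and $\Theta(n\epsilon^{-2}\log\frac1\epsilon)$ otherwise. For tree-shaped dynamic programs on binary variables and $\epsilon^{-2/3}\le n\le1/\epsilon$, it is $n^{3/4}/\epsilon^{3/2}$ up to logarithmic factors. The lower bounds are unconditional. They concern the size of these structures, not the running time of arbitrary filtering algorithms.

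**Keywords:** global constraints, cost-based filtering, approximated consistency, decision diagrams, lower bounds

## 1 Introduction

An approximation algorithm needs to retain only one good solution. A structure that serves for filtering throughout a search must retain all of them, since later domain changes may leave any one as the only survivor. We ask what this costs for the following constraints.

**Definition 1.** A *Bounded Knapsack Constraint* has variables $X_i\in\{0,\dots,u_i\}$ for $1\le i\le n$, positive weights $w_i$ and profits $p_i$, a capacity $C$ and a bound $B>0$. It is a *Knapsack Constraint* if all $u_i=1$.

- An assignment $x$ is *feasible* if $w^Tx\le C$. It is a *solution* if, in addition, $p^Tx>B$.
- The constraint is *$k$-limited* if $\sum_ix_i\le k$ for every solution $x$.

We allow rational data, which can be scaled to integers. Let $P^*$ be the best feasible profit within the current domains. Sellmann [15] calls the domains *$\epsilon$-GAC* if each of their values extends, within the domains, to a feasible assignment of profit greater than $B-\epsilon P^*$.

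Building on Trick [17], he achieves this with a layered graph of $O(n^2/\epsilon)$ arcs. He then calls an item *large* if $p_i>\epsilon P_0/2$, for an estimate $P_0\in[P^*/2,P^*]$. For the large items he uses a graph of $O(n/\epsilon^2)$ arcs, or $O(n/\epsilon^3)$ arcs in the bounded case. He points out that storing the graph is a practical obstacle. Later work evaluated the method [16] and accelerated filtering with linear programming bounds [9, 11].

Meanwhile, the time for approximating the optimum has fallen to $\tilde O(n+1/\epsilon^2)$ [3, 8, 4, 12]. The hypothesis behind the matching conditional lower bound has been refuted [2]. Unconditional bounds are known for exact decision diagrams of linear inequalities [1, 7], for circuits that may misclassify some assignments [5], and for approximate counting of bits [18]. We know of no earlier tight bound for the graphs of approximated consistency.

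Our results are listed below. In the first row $n$ is sufficiently large, and in the others $\epsilon$ is sufficiently small.

| Constraints | Structure | Size in [15] | Worst-case optimum |
|---|---|---|---|
| Knapsack, $2^{-\sqrt n/\log n}\le\epsilon\le1$ | graph | $O(n^2/\epsilon)$ | $\Theta(n^2+n^{3/2}/\epsilon)$ |
| Knapsack, large items, $n\ge1/\epsilon$ | graph | $O(n/\epsilon^2)$ | $\Theta(n/\epsilon^{3/2})$ |
| Bounded, large items, $n\ge1/\epsilon$ | deterministic graph | $O(n/\epsilon^3)$ | $\Theta(n/\epsilon^{5/2})$ |
| Bounded, large items, $n\ge1/\epsilon$ | graph | $O(n/\epsilon^3)$ | $\Theta(n\epsilon^{-2}\log\frac1\epsilon)$ |
| Knapsack, $\epsilon^{-2/3}\le n\le1/\epsilon$ | tree | none | $\tilde\Theta(n^{3/4}/\epsilon^{3/2})$ |

The upper bounds, except the fourth, adapt rounding ideas of Chan [3] and Jin [8]. The main contribution is the lower bounds. They hold for every variable order or tree, and already when weights equal profits. For $n=1/\epsilon$, even trees need size $\Omega(\epsilon^{-9/4})$. Retaining all solutions in this way is therefore polynomially more expensive than approximating the optimum.

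Section 2 reviews the rounding technique, and Section 3 defines the structures. Sections 4 and 5 treat graphs for Knapsack and Bounded Knapsack Constraints, and Section 6 treats trees.

## 2 Knapsack Approximation on Common Grids

Throughout, $0<\epsilon\le1$, logarithms are binary, and $B':=B/(1+\epsilon)$. Note that
$$B'\ge B/2\qquad\text{and}\qquad B-\epsilon B\le B'\le B-\epsilon B/2 .$$
We write $\lfloor y\rfloor_g$ for the largest multiple of $g$ that does not exceed $y$.

The classical schemes round all profits to one fine grid. Chan [3] observed that a few coarse grids can be used instead, because each of them fits many profits well. We need the following version of his observation.

**Lemma 1.** *Let $\tau,h>0$ and $\varphi:=\min\{1,\tau/h\}$. For any set of items with profits at least $h$, there is a $g\in[h/2,h]$ such that a fraction of at least $\varphi/2$ of them satisfy $p_i-\lfloor p_i\rfloor_g\le\tau$.*

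*Proof.* Choose $1/g$ uniformly in $[1/h,2/h]$. Then $p_i/g$ is uniform on an interval of length at least 1. Its fractional part is thus at most $\varphi$ with probability at least $\varphi/2$. In that case $p_i-\lfloor p_i\rfloor_g\le\varphi g\le\tau$. □

## 3 Filtering Graphs and Filtering Trees

**Definition 2.**

- A *filtering graph* has an order of the variables and node sets $V_0,\dots,V_n$. The set $V_0$ consists of a source, and some nodes of $V_n$ are accepting. *Layer* $t$ consists of arcs from $V_{t-1}$ to $V_t$, each labelled with a value of the $t$-th variable. A path from the source to an accepting node *spells* an assignment. The graph is *deterministic* if the arcs leaving any node have distinct labels. Its *size* is the number of arcs.
- A *filtering tree* is a binary tree whose leaves are the variables. Every vertex has a set of *states*, and the states of a leaf are its values. Every inner vertex has a set of *rules*, each of which derives one of its states from one state of each child. An assignment is *spelled* if an accepting state of the root can be derived from it. The *size* is the number of rules.
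- A graph or tree is *$\epsilon$-valid* if it spells every solution, and every feasible assignment that it spells has profit greater than $B'$.

Filtering trees are essentially the structured decomposable circuits of [14]. A graph is a special tree that adds one leaf at a time, starting from a dummy leaf for the source. Its nodes are the states and its arcs are the rules.

Given domains, we keep exactly those values that occur in a feasible spelled assignment within the domains. As in [15], two passes that compute minimum weights find these values in time linear in the size.

**Proposition 1.** *This procedure preserves all solutions and achieves $\epsilon$-GAC for every choice of domains if and only if the structure is $\epsilon$-valid.*

*Proof.* Assume validity. Solutions are spelled and hence preserved. If a value is kept because of $x$, then all values of $x$ are kept, and $p^Tx>B-\epsilon p^Tx\ge B-\epsilon P^*$. For the converse, apply the procedure to domains that admit a single feasible assignment $x$, so that $P^*=p^Tx$. □

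When $P^*=O(B)$, Sellmann's first graph is $O(\epsilon)$-valid. So are his other graphs if all items are large. The *worst-case size* for a class of constraints is the maximum, over the class, of the size of a smallest $\epsilon$-valid structure.

## 4 Graphs for Knapsack Constraints

### 4.1 Construction

Consider a $k$-limited constraint, which may be a bounded one. Set $\tau:=\epsilon B/(4k)$ and $H:=\epsilon B/(20\sqrt k)$. Class $J_0$ contains the items with profit at least $h=H$. For $j\ge1$, class $J_j$ contains those with profit in $[h,2h)$, where $h=H/2^j$.

We divide each class $J$ into groups, each with its own grid. In stage $s=0,1,\dots$, let $h_s:=h/2^s$.

- If $h_s\le\tau$, all remaining items form one group with grid $h_s$, and we stop.
- Otherwise we apply Lemma 1 with $h_s$ a total of $\lceil4h_s/\tau\rceil\le5h_s/\tau$ times, each time removing the fitting items as a group. At most a fraction $e^{-2}<1/4$ of the items survives the stage.

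Let $g_i$ be the grid of item $i$. For each class, summing over the stages gives
$$\sum_{\text{groups}}g\le\frac{7h^2}{\tau}+h,\qquad\sum_{i\in J}\frac1{g_i}\le\frac{4|J|}h.\tag{1}$$
Over all classes, the grids of the groups sum to at most $10H^2/\tau+2H=\epsilon B/5$.

Order the items group by group, taking the classes by increasing profit. The source is $0$. The nodes after item $i$ are a node $\top$ and the multiples of $g_i$ in $[0,B']$. Outside $J_0$, we keep only the multiples up to $2kh$.

For $l\le\min\{u_i,k\}$, the arc with label $l$ leads from $y$ to $\top$ if $y+lp_i>B'$. Otherwise it leads to $\lfloor y+lp_i\rfloor_{g_i}$, provided that this node exists. From $\top$, all these labels lead to $\top$. The last $\top$ is the only accepting node. This deterministic graph is $\epsilon$-valid:

- **Spelled assignments.** A numerical node never exceeds the profit of a path that leads to it. Hence every spelled assignment has profit greater than $B'$.
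- **Solutions.** A solution has collected profit at most $2kh$ while in a class other than $J_0$, so its path never needs a missing node. The path loses at most $\tau$ per chosen copy, and at most a further $g$ on entering a group. The total loss is at most $k\tau+\epsilon B/5<\epsilon B/2$, so the path reaches $\top$.

By (1), class $J_0$ contributes at most $(4B/H+2)|J_0|$ nodes, and class $J_j$ at most $(8k+2)|J_j|$. The number of nodes is therefore
$$O\big(n(k+\sqrt k/\epsilon)\big).\tag{2}$$

### 4.2 Hard Profits

All our lower bounds use constraints with a sufficiently large integer parameter $m$ and
$$w=p\in[1,2]^n,\qquad C=m,\qquad B=m/100.\tag{3}$$
These constraints are $m$-limited. If $m\le1/\epsilon$, all their items are large. We call a set of variables *$\theta$-flexible* if, for every $z\in[B/16,B]$, it has an assignment with profit in $[z-\theta,z]$.

Lemma 1 places about $\sqrt m$ profits close to a common coarse grid. We now find profits for which no substantially larger subset behaves in this way. The method of letting subset sums grow modulo one of the items follows Conlon, Fox and Pham [6, Lemmas 2.5–2.7].

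For subsets of the line or of a circle, $|\cdot|$ denotes Lebesgue measure. We use Kneser's inequality [10]: nonempty compact sets $U,V\subseteq\mathbb R/q\mathbb Z$ satisfy $|U+V|\ge\min\{q,|U|+|V|\}$.

**Lemma 2.** *Let $q>1$, and let $A\subseteq\mathbb R/q\mathbb Z$ be a finite union of closed arcs with $0<|A|\le1/2$. Put $\gamma(t):=|(A+t)\setminus A|$ and $E_y:=\{t:\gamma(t)\le y\}$. Then $|E_y|\le8y$ for $0<y\le|A|/2$.*

*Proof.* Since $\int|A\cap(A+t)|\,dt=|A|^2$, we have $|E_{|A|/2}|\le2|A|<q$. The function $\gamma$ is continuous and subadditive. So for $s:=\lfloor|A|/(2y)\rfloor\ge|A|/(4y)$, the $s$-fold sum of $E_y$ lies in $E_{|A|/2}$. Kneser's inequality gives $s|E_y|\le2|A|$. □

From now on,
$$r:=\lceil20\sqrt m\rceil,\qquad L:=\lceil\sqrt m/\log m\rceil,\qquad\delta_0:=2^{-L}.$$

**Lemma 3.** *There are rational profits $\pi_1,\dots,\pi_m\in[1,2]$ such that every set $R$ of at least $2r$ binary variables, carrying profits $\pi_i$ with distinct indices, has the following properties.*

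*(a) There is a random assignment to $R$ whose profit lies within $\delta$ of $z$ with probability at most $24\delta/|R|$, for all $z$ and all $\delta\ge\delta_0$.*

*(b) For every $\delta\in[\delta_0,1]$, two assignments to $R$ have profits that differ by an amount in $[\delta,32\delta]$.*

*(c) If $|R|\ge m/20$, then $R$ is $32\delta_0$-flexible.*

*Proof.* Choose the $\pi_i$ independently and uniformly from $(1,2]$. For an index set $R$, let $A(R)$ be the union of the intervals $[z,z+\delta_0]$ over all subset sums $z$ of its profits. We first show that, with positive probability,
$$|A(R)\bmod\pi_i|>1/2\quad\text{whenever }|R|=r\text{ and }i\notin R.\tag{4}$$

Fix $R$, $i$ and $q=\pi_i$, and reveal the profits of $R$ one at a time. Modulo $q$, this produces sets $A_0=[0,\delta_0]\subseteq A_1\subseteq\dots\subseteq A_r$, each the union of its predecessor and a random translate of it. Let $\gamma_j:=|A_j|-|A_{j-1}|$, and call step $j$ *big* if $\gamma_j>|A_{j-1}|/2$.

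Put $Z_j:=0$ if $|A_{j-1}|>1/2$. Otherwise put $Z_j:=1/r$ for a big step, and $Z_j:=e^{-r\gamma_j}$ for any other step. By Lemma 2, the expectation of $Z_j$ given the past is at most
$$\frac1r+\int_0^\infty re^{-ry}\,8y\,dy=\frac9r.$$

If $|A_r|\le1/2$, there are at most $2L$ big steps and $\sum_j\gamma_j\le1/2$. Then $\prod_jZ_j\ge e^{-r/2}r^{-2L}$. By Markov's inequality, this has probability at most $(15/r)^rr^{2L}$. Hence (4) fails with probability at most
$$m\Big(\frac{em}r\Big)^r\Big(\frac{15}r\Big)^rr^{2L}\le m\,9^{-r}\,2^{3\sqrt m}<1.$$
The inequalities in (4) are strict, so we can perturb the profits to rational numbers.

For a compact set $A\subseteq\mathbb R$, we have $|(A+q)\setminus A|\ge|A\bmod q|$, as one sees by shifting the largest element of $A$ in each residue class. By (4), every index after the first $r$ thus adds at least $1/2$ to $|A(R)|$. Therefore $|A(R)|\ge|R|/4$ whenever $|R|\ge2r$.

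For $\delta\ge\delta_0$, select subset sums greedily from the left at mutual distance at least $\delta$. The intervals of length $2\delta$ that start at these sums cover $A(R)$. So at least $|R|/(8\delta)$ sums are selected.

For (a), choose uniformly among the sums selected for $\delta_0$. At most $3\delta/\delta_0$ of them lie within $\delta$ of $z$.

For (b), note that the sums selected for $\delta$ leave at least $|R|/(16\delta)$ gaps inside $[0,2|R|]$.

For (c), reserve 64 disjoint sets of $2r$ variables for each $\delta\in\{\delta_0,2\delta_0,\dots,1\}$. This takes $O(rL)=o(m)$ variables. Start from the lower of the two assignments that (b) provides for each set, which gives profit $o(m)$. List the differences from (b) by increasing $\delta$, followed by the profits of the unreserved variables. Each entry is at most $32\delta_0$ plus the sum of the earlier entries. By induction, every number between 0 and the total of the list is at most $32\delta_0$ above the sum of a sublist. The total is at least $m/20-o(m)$, which proves (c). □

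### 4.3 Gains That Go Unnoticed

Consider an $\epsilon$-valid tree for a constraint of the form (3). For a state $\sigma$, let $a(\sigma)$ be the least profit, on the variables below its vertex, from which $\sigma$ can be derived. Such labels are also used in [18]. For an assignment $x$, let $y_\nu$ be the profit of $x$ below the vertex $\nu$.

Let $\mathcal N$ be a set of inner vertices, called *checkpoints*. A *switch* for $\nu\in\mathcal N$ is a change of $x$ that raises the profit by a *gain* $d_\nu\in(0,1)$. The changed variables must all lie below the same child of $\nu$, and none may lie below a checkpoint that is a proper descendant of $\nu$.

Let $\nu$ have children $\nu'$ and $\nu''$. We call $\nu$ *blind* if none of its rules combines states $\sigma',\sigma''$ with
$$|a(\sigma')-y_{\nu'}|\le d_\nu\quad\text{and}\quad|a(\sigma'')-y_{\nu''}|\le d_\nu.$$

**Lemma 4.** *If $B'-\epsilon B\le p^Tx\le B'$, then the gains of the blind checkpoints sum to at most $2\epsilon B$.*

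*Proof.* Suppose not, and take a minimal set $\mathcal N'$ of blind checkpoints whose gains sum to more than $2\epsilon B$. Their switches change disjoint sets of variables. Applying all of them gives a profit in $(B,3B+1]$, and hence a solution. Fix a derivation of this solution, and let $\sigma_\nu$ be its state at $\nu$.

Let $x^\nu$ be $x$ with the switches of only those members of $\mathcal N'$ applied that are proper ancestors of $\nu$. We show by induction that $a(\sigma_\nu)$ is at most the profit of $x^\nu$ below $\nu$.

At a leaf, equality holds. At an inner vertex we have $a(\sigma_\nu)\le a(\sigma_{\nu'})+a(\sigma_{\nu''})$, which settles the case $\nu\notin\mathcal N'$. If $\nu\in\mathcal N'$, then $x^\nu$ agrees with $x$ below $\nu$. Say that the switch of $\nu$ lies below $\nu'$. By induction,
$$a(\sigma_{\nu'})\le y_{\nu'}+d_\nu,\qquad a(\sigma_{\nu''})\le y_{\nu''}.$$
If these two labels summed to more than $y_\nu$, then $a(\sigma_{\nu'})>y_{\nu'}$ and $a(\sigma_{\nu''})>y_{\nu''}-d_\nu$. This contradicts blindness, so $a(\sigma_\nu)\le y_\nu$.

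At the root we obtain a spelled assignment of profit at most $p^Tx\le B'$. It is feasible because $w=p$, and this contradicts validity. □

For graphs, the lemma takes the following form.

**Lemma 5.** *Consider an $\epsilon$-valid graph for a constraint of the form (3), and integers $l,T\ge1$ with $\delta:=5\epsilon B/T<1/32$. Suppose that disjoint sets of variables $I,R_1,\{Y_1\},\dots,R_T,\{Y_T\},F$ occur one after another in its order, and that:*

1. *$I$ and $F$ are $\min\{\delta,\epsilon B\}$-flexible.*
2. *Each $R_j$ has a low and a high assignment whose profits differ by an amount in $[\delta,32\delta]$.*
3. *Each $Y_j$ can take the value $l$, and these values together with the low assignments have profit at most $B/4$.*

*Then the layer of some $Y_j$ contains more than $T/(20000\epsilon)$ arcs with label $l$ whose tails $v$ satisfy $a(v)\le B$.*

*Proof.* Give every $R_j$ its low assignment and every $Y_j$ the value $l$. Variables outside the listed sets are 0.

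Approximate targets spaced $66\delta$ apart in $[B/16,B/8]$ by assignments to $I$. This gives $Q\ge B/(1056\delta)=T/(5280\epsilon)$ choices whose profits differ pairwise by at least $65\delta$. For each choice the profit so far is at most $3B/8$, so we can set $F$ to obtain $p^Tx\in[B'-\epsilon B,B']$.

The checkpoints are the layers of the $Y_j$, with switches on the sets $R_j$. Since $p_i\ge1$, an arc can prevent blindness only if it has label $l$. Its tail $v$ must then have $a(v)$ within $32\delta$ of the profit before $Y_j$. This forces $a(v)\le B$, and it holds for at most one of the $Q$ choices.

If the lemma failed, every checkpoint would be blind for at least half of the choices. Some choice would then make at least $T/2$ checkpoints blind. Their gains would sum to at least $T\delta/2>2\epsilon B$, contradicting Lemma 4. □

### 4.4 The Lower Bound

Let $m=k\le n$ and $\epsilon\ge2^{-\sqrt m/\log m}$, so that $\epsilon\ge\delta_0$. Take the constraint (3) with the profits of Lemma 3, using each index at most $\lceil n/m\rceil$ times. Consider an $\epsilon$-valid graph of size $N$.

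**The term $n\sqrt k/\epsilon$.** Assume that $\epsilon\sqrt m$ is below a sufficiently small constant. At least $n/2$ layers have at most $2N/n$ arcs. Among their variables, at least $m/4$ have distinct indices.

From these variables, choose $I$ and $F$ of size $\lceil m/20\rceil$ at the two ends. Between them, choose $T:=\lfloor B/(16r+8)\rfloor=\Theta(\sqrt m)$ sets $R_j$ of size $2r$, each followed by a variable $Y_j$. Then $\delta=\Theta(\epsilon\sqrt m)$ satisfies $32\delta_0\le\delta<1/32$.

By Lemma 3(b) and (c), Lemma 5 applies with $l=1$. It gives $2N/n=\Omega(\sqrt m/\epsilon)$.

**The term $nk$.** This term dominates for all remaining $\epsilon$. We use the length–width argument of Moore and Shannon [13]. Let $c(v)$ be the least number of arcs labelled 1 on a path from the source to $v$. Validity gives $c(v)>B/4$ for accepting nodes.

Hence, for each integer $0\le j\le B/4$, every accepting path has an arc labelled 1 on which $c$ rises from $j$ to $j+1$. For fixed $j$, such arcs occur in at least $n/2$ layers. Otherwise $\lfloor B\rfloor+1$ items from the other layers would form a solution whose path avoids them. Thus $N\ge nB/8$.

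Together with (2), this proves:

**Theorem 1.** *Let $k$ be sufficiently large, $n\ge k$ and $2^{-\sqrt k/\log k}\le\epsilon\le1$. The worst-case size of $\epsilon$-valid graphs for $k$-limited Knapsack Constraints with $n$ variables is*
$$\Theta\big(n(k+\sqrt k/\epsilon)\big).$$
*The upper bound holds for all $0<\epsilon\le1$ and is attained by deterministic graphs.*

Taking $k=n$ gives the first row of the table. A constraint with only large items is $\lceil4/\epsilon\rceil$-limited, and the hard constraint for $m=\lfloor1/\epsilon\rfloor$ has only large items. This gives the second row.

## 5 Graphs for Bounded Knapsack Constraints

In this section all items are large, $\epsilon$ is small and $n\ge1/\epsilon$. The upper bounds use $k:=\lceil4/\epsilon\rceil$. The lower bounds use (3) with $m:=\lfloor1/\epsilon\rfloor$ and $u_i:=\lfloor m/2\rfloor$.

### 5.1 Deterministic Graphs

The graph of Section 4.1 has $O(n/\epsilon^{3/2})$ nodes of out-degree at most $k+1$. Its size is thus $O(n/\epsilon^{5/2})$.

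For the lower bound, use the profits and the sets of Section 4.4. Lemma 5 yields a layer with at most $2N/n$ arcs, of which $\Omega(\sqrt m/\epsilon)$ have label 1 and a tail $v$ with $a(v)\le B$. By determinism, these tails are distinct.

Fix such a tail $v$ and a label $l\le B$. Extend a least profitable path to $v$ by the value $l$. If necessary, give a variable of $F$ the least value that lifts the profit above $B$, and set all other variables to 0. The result has profit at most $3B$, so it is a solution.

By determinism, its path passes through $v$. Hence $v$ has an outgoing arc for every label $l\le B$, and $N=\Omega(nm^{3/2}/\epsilon)=\Omega(n/\epsilon^{5/2})$.

### 5.2 General Graphs

A nondeterministic graph can move to a coarse grid shortly before it reads a large value. Put $\tau:=\epsilon B/(8k)$. After each variable, the nodes are $\top$ and the multiples of $\tau$ in $[0,B']$. The node $\top$ behaves as before, and every node $y$ has an arc to $y$ with label 0.

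For $0\le j\le\log k$, we add arcs of *level* $j$. They leave the multiples $y$ of $2^j\tau$, and carry the labels $l<2^{j+1}$ with $l\le u_i$. Such an arc leads to $\top$ if $y+lp_i>B'$, and to $\lfloor y+lp_i\rfloor_{2^{j+1}\tau}$ otherwise. Each level has $O(k/\epsilon)$ arcs per layer, so the size is $O(n\epsilon^{-2}\log\frac1\epsilon)$.

- **Spelled assignments.** As before, nodes never overestimate the profit.
- **Solutions.** For a solution $x$, put $j_t:=\max\{\lfloor\log x_s\rfloor-(s-t):s\ge t,\ x_s>0\}$, with $\max\emptyset=-\infty$. If $j_t<0$, then $x_t=0$ and the path stays at its value. Otherwise it uses an arc of level $j_t$, which exists because $x_t<2^{j_t+1}$ and $j_t\le j_{t-1}+1$. The loss is at most $\sum_t2^{j_t+1}\tau\le4\tau\sum_sx_s\le\epsilon B/2$, so the path reaches $\top$.

For the lower bound, use the profits $1+i/m$ for $1\le i\le m$, each at most $\lceil n/m\rceil$ times. Fix a label $l$ with $m^{3/4}\le l\le m/10^4$, and let $T:=\lfloor B/(16l)\rfloor$. Then $\delta=5\epsilon B/T$ lies in $[80\epsilon l,160\epsilon l]$, so $\delta<1/32$.

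Suppose that at least half of the layers have at most $T/(20000\epsilon)$ arcs with label $l$. Among their variables, at least $m/4$ have distinct profits. From these, form $T+2$ consecutive groups of $l+1$ variables.

In each group, sort the first $l$ variables by profit and take every $\lceil m/l\rceil$-th one, starting with the first. This gives at least $\sqrt m/2$ profits that are pairwise at least $1/l$ apart. So the group contains a pair of variables with profits $\rho$ and $\rho+\eta$, where
$$1/l\le\eta\le4/\sqrt m\le\min\{\delta,\epsilon B\}.$$

The values $(s-b,b)$ give this pair the profit $s\rho+b\eta$. For $z\in[B/16,B]$, take $s=\lfloor z/\rho\rfloor\ge2l$ and $b=\lfloor(z-s\rho)/\eta\rfloor\le2l$. This shows that the pair is $\eta$-flexible. Moreover, for $b=\lceil\delta/\eta\rceil\le l$, changing $(b,0)$ to $(0,b)$ gains between $\delta$ and $2\delta$.

Let $I$ and $F$ be the pairs of the first and last groups. In the other groups, let $R_j$ be the pair and $Y_j$ the last variable. The profit in condition 3 of Lemma 5 is at most $4lT\le B/4$, so that lemma gives a contradiction.

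The graph therefore has $\Omega(nT/\epsilon)=\Omega(nm^2/l)$ arcs with label $l$. Summing over $l$ gives $\Omega(nm^2\log m)$ arcs. We have shown:

**Theorem 2.** *Let $\epsilon$ be sufficiently small and $n\ge1/\epsilon$. For Bounded Knapsack Constraints with $n$ large items, the worst-case size of $\epsilon$-valid graphs is $\Theta(n\epsilon^{-2}\log\frac1\epsilon)$. For deterministic graphs it is $\Theta(n/\epsilon^{5/2})$.*

## 6 Trees for Knapsack Constraints

In this section the variables are binary, $\epsilon$ is small and $\epsilon^{-2/3}\le n\le1/\epsilon$.

### 6.1 Construction

We follow the division into separately solved parts used by Chan [3] and Jin [8]. Let $\theta:=\epsilon/(c\log n)$ for a large constant $c$. Cap the profits at $2B$, and treat those below $\theta B/n$ as 0. Every solution retains a profit greater than $(1-\theta)B$.

The positive profits fall into $O(\log n)$ classes $[h,2h)$. Repeated use of Lemma 1, with tolerance $\theta h$, divides each class into $O(\sqrt n\log n)$ groups with grids $g\in[\theta h\sqrt n/2,\theta h\sqrt n]$. By splitting groups, we may assume that each has at most $\sqrt n$ items. Round every profit down to its grid, losing a fraction of at most $\theta$.

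Within each class, form bundles of at most $f:=\lceil n^{-1/4}\epsilon^{-1/2}\rceil$ groups. Since $f=O(\sqrt n)$, this needs $\tilde O(\sqrt n/f)$ bundles in total.

A bundle is processed item by item. Its first rule guesses a number $Z$, among $O(\log n)$ candidates, such that its rounded profit lies in $[Z,2Z)$ or is 0. Here $Z\le2hf\sqrt n$. For a group with grid $g$, the states are the multiples of
$$g':=g\big/\lceil gf/(\theta Z)\rceil$$
below $2Z$, and the running sum is rounded down to them. Rounding occurs only on entering a group, so the loss is at most $\theta Z$. There are $O(Z/g')=O(f/\theta+Z/g)=O(f/\theta)$ states per item and guess.

Combine the bundles along a balanced binary tree, rounding each result down to 0 or to a number $(1+\theta)^j\theta B/(4n)$ with $j\ge0$. Every combining vertex has $\tilde O(1/\epsilon^2)$ rules. Accept the root values above $B'$.

No state overestimates the profit. With correct guesses, a solution loses a fraction $O(\theta\log n)$, so it is accepted if $c$ is large enough. The size is
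$$\tilde O\Big(\frac{nf}\epsilon+\frac{\sqrt n}{f\epsilon^2}\Big)=\tilde O\big(n^{3/4}/\epsilon^{3/2}\big).$$

### 6.2 The Lower Bound

Take (3) with $m=n$ and the profits of Lemma 3. Note that $\epsilon\ge\delta_0$. Suppose that an $\epsilon$-valid tree has size $N\le c\,m^{3/4}/\epsilon^{3/2}$ for a sufficiently small constant $c$. Let $N_\nu$ be the number of rules at $\nu$.

By descending to larger children, we find a subtree $\Gamma$ with $M\in[m/2000,m/1000]$ leaves. Put $s:=10^{-5}m^{1/4}\epsilon^{-1/2}$. Then
$$s\le M/50,\qquad r=o(s),\qquad\epsilon s=o(1).$$

**Blocks.** The *blocks* are the maximal subtrees of $\Gamma$ with at most $s$ leaves. We write $|\beta|$ for the number of leaves of a block $\beta$. Whenever two blocks are siblings, we call the larger one a *core*, breaking ties arbitrarily. Cores have more than $s/2$ leaves, so their number $\kappa$ is at most $2M/s$.

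Every vertex of $\Gamma$ with more than $s$ leaves has a core below it. These vertices and the cores form a tree whose leaves are the cores. Its one-child vertices are exactly the parents of the other blocks, and they form fewer than $2\kappa$ paths.

Call a block *thick* if it has at least $4r$ leaves, and *thin* otherwise. Cores are thick. In every thick block, reserve $2r$ variables for a possible switch, and assign the others at random according to Lemma 3(a). Different blocks are assigned independently. Variables that belong to a switch take its low assignment, and unused variables of $\Gamma$ are 0.

It suffices to find checkpoints in $\Gamma$ whose gains sum to more than $4\epsilon B$, each of which is blind with probability at least $1/2$. Indeed, in some outcome the blind gains then exceed $2\epsilon B$. The profit within $\Gamma$ is at most $B/5$. By Lemma 3(c), we can therefore set the variables outside $\Gamma$ so that $p^Tx\in[B'-\epsilon B,B']$. This does not affect blindness, and it contradicts Lemma 4.

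One of the following two cases applies.

**Case 1: The cores, or the other thick blocks, contain at least $M/3$ leaves.** If the other thick blocks do, attach each of them to its parent. Otherwise there are at least two cores, and we attach each to its lowest ancestor that has cores below both children. At most two cores share this ancestor, and we keep the larger one.

In either situation we have blocks $\beta$ with at least $M/6$ leaves in total, attached to distinct vertices $\nu$. The other child of $\nu$ contains a core, and no chosen vertex lies strictly between $\beta$ and $\nu$.

Discard the blocks with $N_\nu>12N|\beta|/M$. At least $M/12$ leaves remain. For each remaining block, make $\nu$ a checkpoint, and obtain its switch from Lemma 3(b) with $\delta:=10^4\epsilon|\beta|=o(1)$. The gains sum to more than $4\epsilon B$.

The profits below the two children of $\nu$ are independent. One contains the random part of $\beta$, and the other that of a core. By Lemma 3(a), a fixed rule prevents blindness with probability $O(\delta/|\beta|)\cdot O(\delta/s)=O(\epsilon^2|\beta|/s)$. So $\nu$ fails to be blind with probability
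$$O\Big(\frac{N|\beta|}m\cdot\frac{\epsilon^2|\beta|}s\Big)=O\Big(\frac{N\epsilon^2s}m\Big)=O(c).$$

**Case 2: The thin blocks contain at least $M/3$ leaves.** Discard the thin blocks $\beta$ whose parent $\nu$ has $N_\nu>6N|\beta|/M$. At least $M/6$ leaves remain.

Walk up each path of one-child vertices and repeat the following step. Collect remaining thin blocks until they contain at least $2r$ variables, and make the parent $\nu$ of the next remaining thin block $\beta$ a checkpoint. Obtain its switch from Lemma 3(b) on the collected variables, with $\delta:=10^4\epsilon r=o(1)$.

Each step consumes fewer than $10r$ variables, and each path leaves fewer than $6r$ unused. Since $\kappa=o(M/r)$, there are at least $M/(100r)$ checkpoints. Their gains sum to more than $4\epsilon B$.

In each such block $\beta$, independently set a uniformly random number of initial variables to 1. This gives $|\beta|+1$ profits that are at least 1 apart. The sibling of $\beta$ contains a core. A fixed rule thus prevents blindness with probability $O(\delta/s)/|\beta|$, and $\nu$ fails to be blind with probability
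$$O\Big(\frac{N|\beta|}m\cdot\frac{\epsilon r}{s|\beta|}\Big)=O\Big(\frac{N\epsilon r}{ms}\Big)=O(c).$$

In both cases, this probability is at most $1/2$ for small $c$. It follows:

**Theorem 3.** *Let $\epsilon$ be sufficiently small and $\epsilon^{-2/3}\le n\le1/\epsilon$. The worst-case size of $\epsilon$-valid trees for Knapsack Constraints with $n$ variables is $\Omega(n^{3/4}/\epsilon^{3/2})$ and at most $n^{3/4}\epsilon^{-3/2}\log^{O(1)}n$.*

## 7 Conclusion and Future Work

For $n\ge1/\epsilon$, the graphs that Sellmann uses for large items can be reduced by a factor of order $1/\sqrt\epsilon$. In the worst case, no variable order and no choice of states achieves more for binary variables or for deterministic graphs. For bounded variables, nondeterminism saves almost another factor of $1/\sqrt\epsilon$, and this too is optimal. For $n=1/\epsilon$, passing from graphs to trees lowers the exponent of $1/\epsilon$ for binary variables from $5/2$ to $9/4$, and no further.

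The lower bounds do not cover graphs whose paths read the variables in different orders, and it is open whether these can be smaller. Nor do they cover algorithms that discard dominated solutions and rebuild their data when the domains change. Proposition 1 and Theorem 3 show that a smaller worst-case size requires leaving the model of one fixed graph or tree for all domains.
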